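\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage[leqno]{amsmath}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Var}{\mathop{\mathrm{Var}}\nolimits}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Comparison of two periodic frontier functions: optimal rates for testing equality, for the $L_1$ distance and for the shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples are drawn uniformly under two unknown periodic frontiers. We find the minimax rate for testing that the frontiers coincide and the minimax rate for estimating their $L_1$ distance. Both rates are exact up to constants, for every H\"older exponent $\beta>0$ and every dimension. They are polynomially faster than the rate for estimating a frontier, and polynomially slower than the rate available when one frontier is known. They agree with each other if and only if $\beta\leq1$. In dimension one we also find the minimax exponent for estimating the shift between two frontiers of the same unknown shape. It has three regimes and equals $3/4$ on the whole range $2/3\leq\beta\leq1$. The procedures use a preliminary linear programming estimator.
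\end{abstract}

\section{Introduction}

A frontier is the upper boundary $f$ of a set $\{(x,y):0\leq y\leq f(x)\}$ from which random points are drawn. Its estimation goes back to {\sc Geffroy}~\cite{Geff}. For $N$ uniform points and a $\beta$-H\"older function of $d$ variables, the minimax $L_1$ rate is $N^{-\beta/(\beta+d)}$, see {\sc Korostelev} \& {\sc Tsybakov}~\cite{KT}. {\sc Bouchard} {\it et al.}~\cite{BGIN} and {\sc Girard} {\it et al.}~\cite{GIN} estimate $f$ by a linear program which minimizes the area of a set covering the sample. {\sc Nazin} \& {\sc Girard}~\cite{NG} show that such a program is optimal, up to a logarithm, for periodic frontiers with $1<\beta\leq2$. Local polynomial programs are studied by {\sc Hall} {\it et al.}~\cite{HPS}, {\sc Jirak} {\it et al.}~\cite{JMR} and {\sc Selk} {\it et al.}~\cite{STM}.

Frontiers are often estimated in order to be compared. In efficiency analysis one compares groups of producers, see {\sc Kneip} {\it et al.}~\cite{KSW}. A periodic frontier describes a planar set in polar coordinates~\cite{NG}. One may then ask whether two sets are equal, what the area of their symmetric difference is, or which rotation carries one onto the other. Checking a supposed period of a single frontier is a question of the same type.

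Optimal rates are available when only one frontier is unknown. Its integral can be estimated faster than the frontier itself ({\sc Korostelev} \& {\sc Tsybakov}~\cite{KT}, Chapter~8, {\sc Gayraud}~\cite{Gay}, {\sc Rei\ss} \& {\sc Selk}~\cite{RS}). The work closest to ours is {\sc Rei\ss} \& {\sc Wahl}~\cite{RW}. In a Poisson model with $d=1$ and $\beta\leq1$, they prove that testing equality to a \emph{given} frontier in $L_1$, and estimating the $L_1$ norm, both have the rate $N^{-(\beta+1/2)/(\beta+1)}$. To our knowledge, optimal rates for two unknown frontiers have not been determined for any $\beta$.

Regular models do not predict these rates. For H\"older densities, the one-sample and two-sample testing rates are equal ({\sc Arias-Castro} {\it et al.}~\cite{APS}). In white noise, the $L_1$ norm can be estimated only logarithmically faster than the signal ({\sc Lepski} {\it et al.}~\cite{LNS}). The shift between two smooth regression curves of unknown shape can be estimated at the parametric rate ({\sc Gamboa} {\it et al.}~\cite{GLM}).

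We solve the three comparison problems and show that each of these statements fails for frontiers. For example, when $\beta=2$ the minimax rates are as follows, the last three rows being new.
\begin{center}
\begin{tabular}{lll}
 & $d=1$ & $d=2$\\ \hline
estimating $f$ in $L_1$ & $N^{-2/3}$ & $N^{-1/2}$\\
estimating $\|f-g\|_1$ & $N^{-3/4}$ & $N^{-3/5}$\\
testing $f=g$ & $N^{-3/4}(\log N)^{-1/4}$ & $N^{-11/18}$\\
estimating a shift & $N^{-5/6}$ &
\end{tabular}
\end{center}
A small discrepancy between two frontiers is revealed by close pairs of points, one from each sample. It is partly hidden by the unknown local height and slope which the frontiers share. The rates for the test and the distance balance these two effects. Masking by a common component is also known to make two-sample testing harder for discrete distributions ({\sc Valiant}~\cite{Val}, {\sc Chan} {\it et al.}~\cite{CDVV}).

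Section~\ref{secProb} states the problems and defines the procedures. Section~\ref{secPre} contains the assumptions and three preliminary lemmas, and Section~\ref{secMain} the theorems. All proofs are in the Appendix.

\section{Problem statement and decision rules}\label{secProb}

Let $f,g:\R^d\to(0,\infty)$ be $1$-periodic in each variable, and put
$$
S_f\triangleq\{(x,y):\,x\in[0,1)^d,\ 0\leq y\leq f(x)\},\qquad C_f\triangleq\int_{[0,1)^d}f(x)\,dx.
$$
We observe independent points $(X_i,Y_i)_{i=\overline{1,N}}$, uniform in $S_f$, and $(X'_i,Y'_i)_{i=\overline{1,N}}$, uniform in $S_g$. We wish to test $f=g$ and to estimate $\|f-g\|_1$. When $d=1$ and $g=f(\cdot-\tau)$, we wish to estimate $\tau$. Distances between shifts are measured on the circle $\R/{\mathbb Z}$.

\begin{Remark}
{\rm The map $(r,\varphi)\mapsto(\varphi/2\pi,\pi r^2)$ from polar coordinates preserves area. It turns a star-shaped planar set with known center into a set $S_f$. The area of a symmetric difference becomes $\|f-g\|_1$, and a rotation becomes a shift.}
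\end{Remark}

Given the smoothness $\beta>0$, let $k=\lceil\beta\rceil-1$ and $\gamma=\min(\beta,1)$. Let $1/h$ be the smallest even integer not less than $N^{1/(\beta+d)}$. We divide $[0,1)^d$ into $T=h^{-d}$ cubic cells $Q$ of side $h$, and set $K=\lceil\log^2N\rceil$,
\begin{equation}\label{ab}
a_N\triangleq\begin{cases}(T\log T)^{-1/4}&\mbox{if }d=1\mbox{ and }\beta>1,\\
T^{-\beta/(4\beta+d-\gamma)}&\mbox{otherwise,}\end{cases}
\qquad b_N\triangleq T^{-\gamma/(3\gamma+d)}.
\end{equation}
From each sample we take two disjoint subsamples, called \emph{pilot} and \emph{main}, whose sizes are independent Poisson variables with mean $N/4$. If there are not enough points, the procedures return $0$.

\medskip\noindent\textbf{The LP-estimator.} Norms on a finite-dimensional space are equivalent. Hence there is an integer $J=J(k,d)$ such that, when a cube $D$ is cut into $J^d$ equal subcubes $I$, every polynomial $p$ of degree at most $k$ satisfies
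\begin{equation}\label{poly}
\sup_Ip-\inf_Ip\leq\frac1{4|D|}\int_D|p|\quad\mbox{for all }I.
\end{equation}
On a cell $Q$, let $\widehat f$ solve the linear program
\begin{equation}\label{LP}
\min_{\deg p\leq k}\int_Qp\quad\mbox{subject to}\quad p(X_i)\geq Y_i\ \mbox{ for all pilot points with }X_i\in Q.
\end{equation}
Ties are broken lexicographically, in coordinates centered in $Q$. If one of the $J^d$ subcubes of $Q$ has no pilot point above it, we put $\widehat f=0$ on $Q$. This is a cellwise version of the programs in \cite{JMR,NG,STM}. Let $\widehat C_f$ be $\int\widehat f$, truncated to the interval $[f_{\min},f_{\max}]$ of assumption A1 below. The second sample gives $\widehat g$ and $\widehat C_g$ in the same way.

We work in the coordinates
\begin{equation}\label{coord}
u=x/h,\qquad v=(y-\widehat f(x))/h^\beta,
\end{equation}
in which the cells are unit cubes. Denote by $F$, $G$, $\widehat G$ the functions whose graphs are the images of those of $f$, $g$, $\widehat g$, and by $S_F$, $S_G$ the images of $S_f$, $S_g$. Let $\eta(B)$ and $\eta'(B)$ count the points of the two main subsamples in a set $B$. Their intensities are $\nu_f=Nh^{\beta+d}/(4C_f)$ and $\nu_g=Nh^{\beta+d}/(4C_g)$. Substituting $\widehat C_f,\widehat C_g$ gives $\widehat\nu_f,\widehat\nu_g$.

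\medskip\noindent\textbf{The distance estimator.} Let $\varepsilon=b_N^{1/\gamma}$ and $m_j=\lceil\varepsilon^{-1}(1+|j|)^{-1}\rceil$. Above each cell, for $j=\overline{-K,K-1}$, cut the layer $j\leq v<j+1$ into boxes $B$ with horizontal side $1/m_j$ and height $1/\lceil m_j^\gamma\rceil$. Thus the boxes grow with their distance from the pilot frontier. With $B_+=\{v\geq K,\ |v-\widehat G(u)|\leq K\}$, put
\begin{equation}\label{Vhat}
\widehat V_{f,g}\triangleq\int(\widehat G-2K)_+\,du+\frac{\eta'(B_+)}{\widehat\nu_g}
+\sum_B\frac{\eta'(B)}{\widehat\nu_g}\left(1-\frac{\eta(B)}{\widehat\nu_f|B|}\right).
\end{equation}
Define $\widehat V_{g,f}$ by exchanging the samples. The estimator $\widehat D_N$ is $h^{\beta+d}(\widehat V_{f,g}+\widehat V_{g,f})$, truncated to $[0,f_{\max}]$.

\medskip\noindent\textbf{The test.} For $\beta\leq1$ we reject $f=g$ when $\widehat D_N>C_0h^\beta a_N$. For $\beta>1$, consider the numbers $\varepsilon=2^{-l}/J$, $l=0,1,\dots$, such that
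\begin{equation}\label{scales}
a_N^{(\beta+1)/(2\beta)}\leq\varepsilon\leq a_N^{1/\beta}.
\end{equation}
Let $\mathcal E$ consist of all of them if $d=1$, and of the largest one if $d\geq2$. For an integer $\Lambda$, let $\mathcal B_\varepsilon$ be the partition of the strip $-\Lambda-1\leq v<\Lambda+1$ into cubes of side $\varepsilon$, and put
\begin{equation}\label{W}
W\triangleq\sum_{\varepsilon\in\mathcal E}\varepsilon^{-(d+1)/2}\sum_{B\in\mathcal B_\varepsilon}
\left[(\eta(B)-\eta'(B))^2-\eta(B)-\eta'(B)\right].
\end{equation}
The inner sum is the $\ell_2$ statistic of \cite{CDVV}. We reject when
\begin{equation}\label{test}
\|\widehat f-\widehat g\|_\infty>2Kh^\beta\quad\mbox{or}\quad W>C_0\sqrt{T|\mathcal E|}.
\end{equation}
The constants $\Lambda$ and $C_0$ depend on the prescribed error probability.

\medskip\noindent\textbf{The shift estimator.} Let $d=1$ and $\beta\geq1$. Let $\bar f$ be the average of the LP-estimators over all translations of the grid by $t\in[0,h)$. Put $Z_f=\int_0^1\bar f(x)e^{-2\pi\mathrm ix}dx$, define $Z_g$ likewise, and set
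\begin{equation}\label{tauhat}
\widehat\tau_N\triangleq(\arg Z_f-\arg Z_g)/(2\pi).
\end{equation}
For $\beta<1$ we use another estimator, which compares candidate shifts in pairs. It is defined in the proof of Lemma~\ref{LemRough}.

\section{Basic assumptions and preliminary results}\label{secPre}

Fix $\beta>0$, $L>0$ and $0<f_{\min}<f_{\max}$. The class $\Sigma$ consists of the periodic functions which satisfy:
\begin{itemize}
\item[A1.] $f_{\min}\leq f\leq f_{\max}$.
\item[A2.] $f$ is $k$ times differentiable, and each partial derivative $\partial^\alpha f$ of order $k$ satisfies $|\partial^\alpha f(x)-\partial^\alpha f(x')|\leq L|x-x'|^{\beta-k}$.
\end{itemize}
A shift is identifiable only under a further condition. For $d=1$, let $\Sigma_\kappa$ consist of the functions in $\Sigma$ such that
\begin{itemize}
\item[A3.] $\left|\int_0^1f(x)e^{-2\pi\mathrm ix}dx\right|\geq\kappa$.
\end{itemize}
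The letters $c,C$ denote positive constants which do not depend on $N,f,g,\tau$. We write $\asymp$ for equality up to such constants, and $N$ is always large enough.

The first lemma allows us to work with Poisson processes.

\begin{lemma}\label{LemPois}
{\rm(i)} Outside an event of probability at most $Ce^{-cN}$, the four subsamples coincide with independent Poisson processes, of intensity $N/(4C_f)$ on $S_f$ and $N/(4C_g)$ on $S_g$.

{\rm(ii)} Consider two priors on $\Sigma^2$, and let $n\geq2N/f_{\min}$. The total variation distance between the two mixture laws of the samples exceeds by at most $Ce^{-cN}$ the corresponding distance for independent Poisson processes of intensity $n$ on $S_f$ and $S_g$.
\end{lemma}

The second controls the LP-estimator cell by cell. Bounds of this type are proved for regression models in \cite{JMR,STM}.

\begin{lemma}\label{LemLP}
Let $f,g\in\Sigma$ and $\xi_Q\triangleq1+h^{-\beta}\sup_Q|\widehat f-f|$. Then $P(\xi_Q>t)\leq Ce^{-ct}$ for all $t>0$, and
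\begin{equation}\label{mod}
|F(u)-F(u')|\leq C\xi_Q|u-u'|^\gamma\qquad\mbox{for }hu,hu'\in Q.
\end{equation}
The event $\Omega_N\triangleq\{\|\widehat f-f\|_\infty<Kh^\beta,\ \|\widehat g-g\|_\infty<Kh^\beta\}$ has probability at least $1-Ce^{-c\log^2N}$.
\end{lemma}

The third gives the likelihood used in the lower bounds.

\begin{lemma}\label{LemLik}
Let $P_*$ be the law of a Poisson process of intensity $n$ on a set $S_*$ of finite volume. The law of the process of intensity $n$ on $S\subset S_*$ has $P_*$-density
$p_S=e^{n|S_*\setminus S|}\,\mathbf 1\{\mbox{all points lie in }S\}$. Moreover,
$$\E_*[p_Sp_{S'}]=e^{n|S_*\setminus(S\cup S')|}.$$
\end{lemma}

\section{Main results}\label{secMain}

For $\rho>0$, the minimax testing error is
$$
R_N(\rho)\triangleq\inf_\phi\Big\{\sup_{f\in\Sigma}P_{f,f}(\phi=1)+\sup_{f,g\in\Sigma,\ \|f-g\|_1\geq\rho}P_{f,g}(\phi=0)\Big\},
$$
where the infimum is over all tests.

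\begin{Theo}\label{ThTest}
Let $d\geq1$, $\beta>0$, $\gamma=\min(\beta,1)$ and $\rho_N=h^\beta a_N$, so that
$$
\rho_N\asymp\begin{cases}
N^{-\frac{4\beta+1}{4\beta+4}}(\log N)^{-1/4}&\mbox{if }d=1\mbox{ and }\beta>1,\\[4pt]
N^{-\frac{\beta}{\beta+d}\left(1+\frac{d}{4\beta+d-\gamma}\right)}&\mbox{otherwise.}
\end{cases}
$$
For every $\alpha\in(0,1)$ there are constants $0<c_\alpha<C_\alpha$ such that
$$
\limsup_{N\to\infty}R_N(C_\alpha\rho_N)\leq\alpha,\qquad\liminf_{N\to\infty}R_N(c_\alpha\rho_N)\geq1-\alpha.
$$
The upper bound is attained by the test of Section~\ref{secProb}.
\end{Theo}

\begin{Theo}\label{ThDist}
For all $d\geq1$ and $\beta>0$,
$$
\inf_{\widehat D}\sup_{f,g\in\Sigma}\E\left|\widehat D-\|f-g\|_1\right|\ \asymp\ r_N\triangleq h^\beta b_N\ \asymp\ N^{-\frac1{\beta+d}\left(\beta+\frac{\gamma d}{3\gamma+d}\right)}.
$$
This rate is attained by $\widehat D_N$.
\end{Theo}

For $\beta\leq1$ we have $\rho_N=r_N$. For $\beta>1$ the ratio $r_N/\rho_N$ tends to infinity, like $(\log N)^{1/4}$ if $d=1$ and polynomially if $d\geq2$. In all cases, knowing one frontier improves both rates by a power of $N$, see Remark~\ref{RemKnown}. The following consequence concerns a single sample. In polar coordinates it gives the optimal rate for testing central symmetry.

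\begin{Coro}\label{CorPer}
Let $e=(1/2,0,\dots,0)$. Given $N$ uniform points in $S_f$ with $f\in\Sigma$, the separation rate for testing $f=f(\cdot+e)$ against $\|f-f(\cdot+e)\|_1\geq\rho$ is $\rho_N$, in the sense of Theorem~\ref{ThTest}.
\end{Coro}

\begin{Theo}\label{ThShift}
Let $d=1$, let $\kappa>0$ be small enough in terms of $\beta,L,f_{\min},f_{\max}$, and put
$$
\mu(\beta)\triangleq\begin{cases}
(3\beta+1)/(3\beta+2)&\mbox{if }0<\beta\leq2/3,\\
3/4&\mbox{if }2/3\leq\beta\leq1,\\
(2\beta+1)/(2\beta+2)&\mbox{if }\beta\geq1.
\end{cases}
$$
In the model $g=f(\cdot-\tau)$,
$$
cN^{-\mu(\beta)}\leq\inf_{\widehat\tau}\sup_{f\in\Sigma_\kappa,\,\tau}\E|\widehat\tau-\tau|\leq
\begin{cases}
CN^{-\mu(\beta)}&\mbox{if }\beta\geq1,\\
C\,(N/\log^2N)^{-\mu(\beta)}&\mbox{if }\beta<1.
\end{cases}
$$
\end{Theo}

If $f$ were known, A3 would make two shifts distinguishable at any distance much larger than $1/N$. An unknown shape therefore costs a power of $N$. On the other hand, for $\beta<1$ the exponent $\mu(\beta)$ exceeds the minimax exponent $(2\beta+1)/(2\beta+2)$ for a Fourier coefficient of $f$ \cite{RS}. The reason is that oscillations which make the coefficient hard to estimate can help to align the samples.

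\section{Conclusions}

Two frontiers can be compared at a finer resolution than that at which either can be estimated. The LP-estimator locates the boundary, and counts of pairs of points near it supply the extra precision. The transition at $\beta=1$, which in \cite{NG} changes the constraints of the linear program, appears here in the minimax rates themselves. Above it, testing becomes easier than estimating the distance, and the exponent for the shift starts to increase again.

The procedures use the value of $\beta$ and the uniformity of the samples. We have not determined the cost of adaptation to $\beta$, nor whether a logarithmic factor is necessary in Theorem~\ref{ThShift} for $\beta<1$.

\section{Appendix}

Subsection~\ref{subPre} proves the preliminary lemmas. The upper and lower bounds are derived in Subsections~\ref{subUB} and~\ref{subLB}, and are combined in Subsection~\ref{subTh}. We use the Mecke formula for Poisson processes \cite{LP}. We also use the fact that the total variation distance between product measures is at most $(\sum_iH_i^2)^{1/2}$, where $H_i^2=\int(\sqrt{p_i}-\sqrt{q_i})^2$ is the squared Hellinger distance between the factors (\cite{Tsy}, Section~2.4).

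\subsection{Proof of preliminary results}\label{subPre}

\noindent\textbf{Proof of Lemma \ref{LemPois}.} For (i), extend the samples to infinite sequences. Consecutive blocks of independent Poisson lengths form independent Poisson processes, and a Poisson variable with mean $N/2$ exceeds $N$ with probability at most $e^{-cN}$. For (ii), each process has at least $N$ points except with probability $e^{-cN}$. Choosing $N$ of them at random produces a uniform sample, and this operation cannot increase total variation. \CQFD

\noindent\textbf{Proof of Lemma \ref{LemLP}.} By Taylor's formula there is a polynomial $p_*$ of degree at most $k$ with $f\leq p_*\leq f+Ch^\beta$ on $Q$. It is feasible for (\ref{LP}). For each of the $J^d$ subcubes take the least value of $f(X_i)-Y_i$ over its pilot points, or $f_{\max}$ if there are none. Let $M\leq f_{\max}$ be the largest of these values. For $t<f_{\max}$,
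$$
P(M>t)\leq J^d\exp\{-cNh^d\min(t,f_{\min})\}\leq J^de^{-c't/h^\beta}.
$$
If a subcube is empty, then $|\widehat f-f|\leq M$ on $Q$. Otherwise let $p$ be feasible with $\int_Qp\leq\int_Qp_*$, and let $A$ be the mean of $|p-p_*|$ on $Q$. Each subcube contains a point where $p-p_*\geq-M-Ch^\beta$. By (\ref{poly}), $p-p_*\geq-M-Ch^\beta-A/4$ on $Q$. Since $p-p_*$ has nonpositive mean, $A$ is at most twice the mean of its negative part. Hence $A\leq4(M+Ch^\beta)$.

It follows that (\ref{LP}) has a solution, and equivalence of norms gives $\sup_Q|\widehat f-f|\leq C(M+h^\beta)$. This proves the tail bound, and a union bound gives the claim on $\Omega_N$. For (\ref{mod}), write $f-\widehat f=(f-p_*)+(p_*-\widehat f)$. After rescaling, the first term has a bounded $\gamma$-H\"older constant by A2. The second is a polynomial bounded by $C\xi_Q$ on a unit cube. \CQFD

\noindent\textbf{Proof of Lemma \ref{LemLik}.} The process on $S$ is the process on $S_*$ conditioned to have no point in $S_*\setminus S$. This gives $p_S$. The second formula follows from the probability of having no point in $S_*\setminus(S\cap S')$. \CQFD

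\subsection{Upper bounds}\label{subUB}

By Lemma~\ref{LemPois}(i) we treat the subsamples as Poisson processes. We write $\E_0$ and $\Var_0$ for moments conditional on the pilot subsamples. The intensities $\nu_f,\nu_g$ and their estimates lie in $[c,C]$.

\begin{lemma}\label{LemDist}
For all $f,g\in\Sigma$, $\ \E(\widehat D_N-\|f-g\|_1)^2\leq Cr_N^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemDist}.} The loss is bounded, so we may work on $\Omega_N$. Let $V=\int(G-F)_+\,du$, so that $\int(g-f)_+=h^{\beta+d}V$. By symmetry it suffices to show that $\widehat V_{f,g}-V$ has second moment at most $C(Tb_N)^2$ on $\Omega_N$. Since $|F|<K$ and $|G-\widehat G|<K$,
\begin{equation}\label{Vdec}
V=\int(\widehat G-2K)_+\,du+|S_G\cap B_+|+\sum_B|(S_G\setminus S_F)\cap B|.
\end{equation}

\noindent 1. \emph{Bias.} The ratios $\nu_f/\widehat\nu_f$ and $\nu_g/\widehat\nu_g$ are $1+O(Kh^\beta)$, and the sets $B_+$, $B$ have total volume at most $4KT$. Up to $O(K^2h^\beta T)=o(Tb_N)$, the mean $\E_0\widehat V_{f,g}$ is therefore given by (\ref{Vdec}) with each summand replaced by
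$$|S_G\cap B|\,(1-|S_F\cap B|/|B|).$$
This changes nothing unless the graph of $F$ cuts $B$, in which case the change is at most $|B|$.

Above a cell $Q$, a cut box lies in a layer with $|j|\leq\xi_Q$. Its side is at most $2\xi_Q\varepsilon$ and its height is at most $(2\xi_Q\varepsilon)^\gamma$. By (\ref{mod}), all its points are within vertical distance $C\xi_Q^2\varepsilon^\gamma$ of the graph. The cut boxes thus have total volume at most $Cb_N\sum_Q\xi_Q^2$. By Lemma~\ref{LemLP}, the second moment of this bound is at most $C(Tb_N)^2$.

\medskip\noindent 2. \emph{Variance.} The random terms of (\ref{Vhat}) are conditionally independent. Since $|B|\leq1$, the term indexed by $B$ has second moment at most $C|B|\cdot C/|B|=C$. As $d+\gamma>1$, the number of boxes is at most
$$
CT\sum_{|j|\leq K}\left[1+(\varepsilon(1+|j|))^{-d-\gamma}\right]\leq CT(K+\varepsilon^{-d-\gamma}).
$$
The term with $B_+$ has variance at most $CKT$. Since $\varepsilon^{-(3\gamma+d)}=T$, we obtain $\Var_0\widehat V_{f,g}\leq CT\varepsilon^{-d-\gamma}=C(Tb_N)^2$. \CQFD

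\begin{Remark}\label{RemKnown}
{\rm Suppose that $f$ is known. Put $g_-=\widehat g-Kh^\beta$ and $U=\{|y-\widehat g(x)|\leq Kh^\beta\}$. On $\Omega_N$,
$$\|f-g\|_1=\|f-g_-\|_1+|S_g\cap(U\setminus S_f)|-|S_g\cap U\cap S_f|.$$
Estimate the last two terms by counting points, as in (\ref{Vhat}). The variance is $O(Kh^\beta/N)$ and the bias is $O(K^2h^{2\beta})$. The error is thus $O(K^2h^{\beta+\min(\beta,d/2)})$. It is polynomially smaller than $\rho_N$, because $\beta d/(4\beta+d-\gamma)<\min(\beta,d/3)$.}
\end{Remark}

\begin{lemma}\label{LemTest}
Let $\beta>1$ and $\alpha\in(0,1)$. For suitable $\Lambda$, $C_0$ and $A$, the test (\ref{test}) errs with probability at most $\alpha/2$, both when $f=g$ and when $\|f-g\|_1\geq A\rho_N$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemTest}.} Fix $\Lambda$ so that $P(\xi_Q>\Lambda)\leq\alpha/8$, and call $Q$ good if $\xi_Q\leq\Lambda$. Constants may depend on $\Lambda$ but not on $A$. Write $a=a_N$ and $\sigma=\sum_{\varepsilon\in\mathcal E}\varepsilon^{(d-1)/2}$. If $d=1$, then $\sigma=|\mathcal E|\asymp\log T$. If $d\geq2$, then $\sigma\asymp a^{(d-1)/(2\beta)}$. In both cases (\ref{ab}) gives
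\begin{equation}\label{bal}
a^2T\sigma\asymp\sqrt{T|\mathcal E|}.
\end{equation}

\noindent 1. \emph{Moments.} Give the points of $\eta$ the sign $s(z)=1$ and those of $\eta'$ the sign $-1$. Then $W=\sum_{z\neq z'}s(z)s(z')\Psi(z,z')$, where
$$
\Psi(z,z')=\sum_{\varepsilon\in\mathcal E}\varepsilon^{-(d+1)/2}\,\mathbf 1\{z,z'\mbox{ lie in the same cube of }\mathcal B_\varepsilon\}.
$$
Let $\lambda_\pm$ be the sum and the difference of the two intensity measures. The Mecke formula gives
\begin{align*}
\E_0W&=\sum_\varepsilon\varepsilon^{-(d+1)/2}\sum_{B\in\mathcal B_\varepsilon}\lambda_-(B)^2,\\
\Var_0W&=4\int\Big(\int\Psi(z,z')\lambda_-(dz')\Big)^2\lambda_+(dz)+2\iint\Psi^2\,d\lambda_+d\lambda_+.
\end{align*}
By the Cauchy--Schwarz inequality, the first term of the variance is at most $C|\mathcal E|\sum_\varepsilon\sum_B\lambda_-(B)^2\leq C|\mathcal E|\,\E_0W$. The partitions are nested, so the second is at most $CT\sum_{\varepsilon\leq\varepsilon'}(\varepsilon/\varepsilon')^{(d+1)/2}\leq CT|\mathcal E|$. Thus
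\begin{equation}\label{varW}
\Var_0W\leq C|\mathcal E|\,(T+\E_0W).
\end{equation}
If $f=g$, then $\E_0W=0$, and the first condition in (\ref{test}) fails on $\Omega_N$. Chebyshev's inequality gives the required level for large $C_0$.

\medskip\noindent 2. \emph{The signal in one block.} Let $\|f-g\|_1\geq A\rho_N$. The function $H=F-G=h^{-\beta}(f-g)(h\,\cdot)$ is deterministic, satisfies A2 with constant $2L$, and has $\int|H|\geq AaT$. If $\|H\|_\infty>4K$, the test rejects on $\Omega_N$. So assume $\|H\|_\infty\leq4K$.

Fix $\varepsilon\in\mathcal E$, and cut the cells into cubic blocks $D$ of side $J\varepsilon$. Let $M_D=\sup_D|H|$, and call $D$ heavy if $M_D\geq Aa/2$. Then
\begin{equation}\label{heavy}
\sum_{D\ \mathrm{heavy}}M_D\geq\tfrac12AaT(J\varepsilon)^{-d}.
\end{equation}
On $D$, the function $H$ is within $C\varepsilon^\beta\leq Ca$ of a polynomial of degree at most $k$. Apply (\ref{poly}) to the subcube where this polynomial has its largest modulus. For large $A$, every heavy block then contains a cube $I$ of side $\varepsilon$ on which $H$ has constant sign and $|H|\geq M_D/2$. (A similar use of bins for high smoothness appears in \cite{APS}.)

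Suppose that $D$ is heavy and lies in a good cell. Put $\Delta_B=|S_F\cap B|-|S_G\cap B|$ and $M=\min(M_D,1)$. The strip extends at least one unit on each side of the graph of $F$. Hence the cubes $B\in\mathcal B_\varepsilon$ above $I$ satisfy $|\sum\Delta_B|\geq\varepsilon^dM/2$. By (\ref{mod}) and the bounded height of the strip, at most $C(1+M/\varepsilon)$ of them have $\Delta_B\neq0$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{block}
\sum_{B\ \mathrm{above}\ D}\Delta_B^2\geq c\,\varepsilon^{2d}M\min(M,\varepsilon)\geq c\,\varepsilon^{2d}M_D\,Aa/2.
\end{equation}
The last step uses $Aa/2\leq M_D\leq4K$ and $\varepsilon\geq2AKa$. The latter follows from (\ref{scales}), since $\beta>1$.

\medskip\noindent 3. \emph{Summation.} Multiply the right side of (\ref{block}) by $\varepsilon^{-(d+1)/2}$ and sum over all scales and all heavy blocks. By (\ref{heavy}), this deterministic sum is at least $cA^2a^2T\sigma$. By Markov's inequality, the good cells carry at least half of it with probability at least $1-\alpha/4$.

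Finally, $|\nu_f-\nu_g|\leq CKh^\beta$, so that $\lambda_-(B)^2\geq c\Delta_B^2-CK^2h^{2\beta}|B|^2$. The negative terms contribute at most $CK^2h^{2\beta}T\sigma=o(a^2T\sigma)$ to $\E_0W$. By (\ref{bal}), $\E_0W\geq cA^2\sqrt{T|\mathcal E|}$ with probability at least $1-\alpha/4$. For large $A$, the claim follows from (\ref{varW}) and Chebyshev's inequality. \CQFD

\begin{lemma}\label{LemSmooth}
For $f\in\Sigma_\kappa$, the estimator (\ref{tauhat}) satisfies $\E|\widehat\tau_N-\tau|\leq Ch^{\beta+1/2}$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemSmooth}.} Lemma~\ref{LemLP} gives $\E(\bar f(x)-f(x))^2\leq Ch^{2\beta}$. Values of $\bar f$ at distance more than $2h$ are independent. Hence $\E|Z_f-\E Z_f|^2\leq Ch^{2\beta+1}$, and $|\E Z_f|\geq\kappa/2$ by A3. The construction of $\bar f$ commutes with translations, so $Z_g$ has the law of $e^{-2\pi\mathrm i\tau}Z_f$. In particular $\arg\E Z_f-\arg\E Z_g=2\pi\tau$ modulo $2\pi$. It remains to apply $|\arg z|\leq\pi|z-1|$ to $Z_f/\E Z_f$ and $Z_g/\E Z_g$. \CQFD

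\begin{lemma}\label{LemRough}
Let $d=1$ and $\beta\leq2/3$. There is an estimator such that $\E|\widehat\tau-\tau|\leq C(N/\log^2N)^{-\mu(\beta)}$ for all $f\in\Sigma_\kappa$ and all $\tau$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemRough}.} Split each main subsample at random into $R=2\lceil C_1\log N\rceil+1$ independent Poisson processes, of intensity $n=N/(4RC_f)$. With constants $c_1\leq1$ and $c_2$, put
$$
m=\left\lfloor c_2(N/\log^2N)^{\frac1{3\beta+2}}\right\rfloor,\quad w=c_1m^{-3},\quad a=Lw^\beta,\quad\omega=naw,\quad\lambda=m\omega.
$$
Given $c_1$ and $C_1$, a small $c_2$ makes $\lambda$ exceed any prescribed multiple of $\log N$. Define $\widehat\lambda$ by substituting $\widehat C_f$ for $C_f$. We condition on the pilot subsamples and work on $\Omega_N$, where $|\widehat\lambda/\lambda-1|\leq1/20$.

Let $s_-=m^{-(3\beta+1)}$ and $s_+=N^{-1/2}\log N$. We first test $\tau=0$ against $\tau=s$ for a given $s\in[s_-,2s_+]$, using one process from each sample. For such $s$,
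\begin{equation}\label{sconds}
w\leq s,\qquad a\leq Lms,\qquad ms\to0\ \mbox{ uniformly}.
\end{equation}

\noindent 1. \emph{The statistic.} For $0\leq i\leq f_{\max}/a$, let $N_i(x)$ count the points of the first process in the box $[x,x+w)\times[ia,(i+1)a)$, with $x$ taken modulo $1$. Let $p_i(x)$ be the fraction of this box under $f$. Put
$$
I_i(x)=\mathbf 1\Big\{\sum_{t=1}^mN_i(x+ts)\leq\tfrac34\widehat\lambda\Big\},\qquad Z_i(x)=N_i(x)I_i(x),
$$
and $\bar p_i(x)=m^{-1}\sum_{t=1}^mp_i(x+ts)$. The $m+1$ boxes involved are disjoint. Hence $\E_0Z_i=\omega q_i$, where $q_i=p_i\,\E_0I_i\in[0,1]$. Poisson tail bounds give
\begin{equation}\label{keep}
\E_0I_i(x)\geq\tfrac12\ \mbox{ if }\bar p_i(x)\leq\tfrac12,\qquad\E_0I_i(x)\leq e^{-c\lambda}\ \mbox{ if }\bar p_i(x)>\tfrac56.
\end{equation}
Define $Z'$ from the second process in the same way. Write $\langle q,q'\rangle=\sum_i\int_0^1q_iq'_i$, with norm $\|\cdot\|$, and set
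$$
U=\sum_{t=1}^m\Big(1-\frac{t-1}m\Big)\big\langle Z,\ Z'(\cdot+ts)-Z'(\cdot-(t-1)s)\big\rangle.
$$
The field $Z'$ is independent of $Z$ and has the law of $Z(\cdot-\tau)$. Since $\langle q,q(\cdot+ts)\rangle$ is even in $t$, summation by parts gives
\begin{equation}\label{meanU}
\E_0U=\begin{cases}-\omega^2\Gamma/2&\mbox{if }\tau=0,\\ +\omega^2\Gamma/2&\mbox{if }\tau=s,\end{cases}
\qquad\Gamma\triangleq\frac1m\sum_{t=1}^m\|q(\cdot+ts)-q\|^2.
\end{equation}
We decide according to the sign of $U$.

\medskip\noindent 2. \emph{We show that $\|q\|^2\leq3+6\Gamma$.} Fix $x$, and let $i_0$ be the least index with $\bar p_{i_0}(x)\leq5/6$ (the last index plus one if there is none). By (\ref{keep}) and the choice of $c_2$, $\sum_{i<i_0}q_i(x)^2\leq1$. The indices $i_0$ and $i_0+1$ contribute at most $2$.

Let $i\geq i_0+2$. At least $m/6$ values of $t$ have $p_{i_0}(x+ts)<1$. Since $f$ varies by at most $a$ on an interval of length $w$, these values have $q_i(x+ts)=0$. Therefore $q_i(x)^2\leq(6/m)\sum_t(q_i(x+ts)-q_i(x))^2$. Summing over $i$ and integrating proves the claim.

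\medskip\noindent 3. \emph{We show that $\Gamma\geq c$.} Let $f$ attain its maximum at $x_+$ and its minimum at $x_-\in(x_+,x_++1)$. By A3, $f(x_+)-f(x_-)\geq2\kappa$. Hence there are at least $\kappa/(2a)$ indices $i$ for which $p_i=1$ near $x_+$ and $p_i=0$ near $x_-$, on arcs whose length depends only on $\kappa,L,\beta$. Fix such an $i$, and put $V(x)=m^{-1}\sum_{t=1}^mq_i(x+ts)^2$.

For $x_0\in[x_+,x_++s)$, consider the points $x_j=x_0+js$ and the index $j_*=\lfloor(x_--x_+)/s\rfloor$. By (\ref{sconds}), $\bar p_i(x_0)=1$, and $\bar p_i(x_j)=V(x_j)=0$ for $j_*\leq j\leq j_*+m$. Let $j$ be the last index below $j_*$ with $\bar p_i(x_j)\geq1/2$. By (\ref{keep}), $q_i(x_{j+t})\geq p_i(x_{j+t})/2$ for $t=\overline{1,m}$, so that $V(x_j)\geq1/16$. Consequently
$$
\frac1{16}\leq\sum_{j<j_*}|V(x_{j+1})-V(x_j)|=\frac1m\sum_{j<j_*}\left|q_i(x_{j+1}+ms)^2-q_i(x_{j+1})^2\right|.
$$
Integrate over $x_0$, sum over $i$, and use the Cauchy--Schwarz inequality:
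$$
\frac{\kappa\,ms}{32a}\leq2\|q\|\,\|q(\cdot+ms)-q\|\leq4\|q\|\sqrt\Gamma.
$$
For the last inequality, split the translation by $ms$ into translations by $ts$ and $(m-t)s$, and average over $t$. Now (\ref{sconds}) and step 2 give $\Gamma(3+6\Gamma)\geq c$. Thus $\Gamma\geq c$ and $\|q\|^2\leq C\Gamma^2$, with constants independent of $c_1,c_2,C_1$.

\medskip\noindent 4. \emph{Variance.} The variables $Z_i(x)$ and $Z_i(x')$ are independent unless $x-x'$ belongs to $\mathcal D=\bigcup_{|t|\leq m}(ts-w,ts+w)$. Adding points can only decrease $I_i$, and $\E_0[I_i(x)I_i(x')]\leq(\E_0I_i(x)\,\E_0I_i(x'))^{1/2}$. Apply the Mecke formula to the pairs of equal points and of distinct points counted by $N_i(x)N_i(x')$. It gives
\begin{gather*}
|\mathrm{Cov}_0(Z_i(x),Z_i(x'))|\leq\sqrt{q_i(x)q_i(x')}\;D(x-x'),\\
D(u)\triangleq\omega\mathbf 1\{|u|<w\}+\omega^2\mathbf 1\{u\in\mathcal D\}.
\end{gather*}
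Since $\lambda\geq1$ and $w\leq s$, we have $\int D\leq Cw\omega\lambda$ and $\sum_{|t|\leq2m}D(u+ts)\leq C\omega\lambda$.

Different indices $i$ give independent contributions to $U$. Center $Z_i$ and $Z_i'$, and note that $U$ involves $2m$ translations with weights bounded by $1$. By H\"older's inequality, a product of four translates of $\sqrt{q_i}$ has integral at most $\int q_i^2$. The part of $U$ which is bilinear in the centered fields therefore has variance at most
$$
\|q\|^2\sum_{|t|,|t'|\leq m}\int D(u)D(u+(t-t')s)\,du\leq Cmw\omega^2\lambda^2\|q\|^2.
$$
Since $q_i\leq\sqrt{q_i}$, each of the two linear parts has variance at most $C\omega^2m^2\|q\|^2\int D$, which obeys the same bound. By (\ref{meanU}) and step 3,
$$
\frac{\Var_0U}{(\E_0U)^2}\leq Cm^3w=Cc_1.
$$
For small $c_1$ the test errs with probability at most $1/4$. The majority vote over the $R$ pairs of processes errs with probability at most $e^{-R/8}$.

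\medskip\noindent 5. \emph{From tests to an estimator.} We follow the method of Le Cam and Birg\'e \cite{Bir}. Consider the grid of mesh $1/\lceil N^{2/\beta}\rceil$ on the circle. Moving $\tau$ to the nearest grid point changes the law of the data by at most $CN\cdot N^{-2}$ in total variation. We may thus assume that $\tau$ is on the grid.

The abscissae have densities $f/C_f$ and $f(\cdot-\tau)/C_f$. By A3 and Hoeffding's inequality, the arguments of the two pilot means of $e^{-2\pi\mathrm iX}$ give an estimate $\widetilde\tau$ with $P(|\widetilde\tau-\tau|>s_+)\leq C/N$. The candidates are the grid points within $s_+$ of $\widetilde\tau$. Any two candidates at distance at least $s_-$ are compared by the majority vote, after translating the second sample so that they become $0$ and $s$. Let $\widehat\tau$ be a candidate which wins all its comparisons, or $0$ if there is none.

For large $C_1$, with probability at least $1-C/N$, the point $\tau$ is a candidate and wins all its comparisons. In that case $|\widehat\tau-\tau|<s_-\asymp(N/\log^2N)^{-\mu(\beta)}$. \CQFD

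\subsection{Lower bounds}\label{subLB}

The priors for the first two theorems share one construction. Fix a $C^\infty$ function $\psi:\R^d\to[0,1]$, supported in $(-1/2,1/2)^d$ and equal to $1$ on $I_0=[-1/4,1/4]^d$. Fix a nonzero $C^\infty$ function $\chi$, supported in $I_0$, with $|\chi|\leq1$ and $\int\chi=0$. Let $\theta=(\theta_0,\theta')\in\R^{d+1}$ have a $C^\infty$ density supported in the unit ball, and put
$$
\ell_\theta(u)=\theta_0+\theta'\cdot u,\qquad\varphi_\theta=\ell_\theta\psi,\qquad F_*=(d+2)\psi.
$$
The function $\varphi_\theta$ carries the random height and slope common to both frontiers.

Let $\pi$ be a law of a pair $(F,G)$ with $|F|,|G|\leq F_*$. Independently for each cell $Q$, with center $x_Q$, let $(F_Q,G_Q)$ equal $(F_*,F_*)$ with probability $1/2$, and draw it from $\pi$ otherwise. Set
\begin{equation}\label{prior}
f(x)=\frac{f_{\min}+f_{\max}}2+c_0h^\beta\sum_QF_Q\Big(\frac{x-x_Q}h\Big),
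\end{equation}
and define $g$ from $(G_Q)$ likewise. All pairs used below satisfy A2 with a fixed constant, since they consist of smooth bumps with disjoint supports added to $\varphi_\theta$. Hence $f,g\in\Sigma$ for a small fixed $c_0$. We also take $c_0\leq f_{\min}/2$ and apply Lemma~\ref{LemPois}(ii) with $n=1/(c_0h^{\beta+d})$. In the rescaled cells the intensity is then $1$.

Let $P_*$ be the law of the two processes in one cell under $(F_*,F_*)$. Given $\pi_0$ and $\pi_1$, let $p_0,p_1$ be the $P_*$-densities of the corresponding mixtures. The laws in one cell have densities $(1+p_i)/2$, so their squared Hellinger distance is at most $\E_*(p_0-p_1)^2$. The total variation distance between the two mixture laws of the samples is therefore at most
\begin{equation}\label{TV}
\left(T\,\E_*(p_0-p_1)^2\right)^{1/2}+o(1).
\end{equation}

\begin{lemma}\label{LemLowTest}
Let $1/(2\varepsilon)$ be an integer and $a=\varepsilon^\beta$. Cut $I_0$ into cubes of side $\varepsilon$ with centers $u_j$, and put $H=a\sum_j\sigma_j\chi((\cdot-u_j)/\varepsilon)$, where the $\sigma_j$ are independent random signs. Let $\pi_0$ be the law of $(\varphi_\theta+H,\varphi_\theta+H)$, and $\pi_1$ that of $(\varphi_\theta+H,\varphi_\theta-H)$. Then
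$$
\E_*(p_0-p_1)^2\leq\begin{cases}Ca^4\log(1/a)&\mbox{if }d=1\mbox{ and }\beta>1,\\ C\varepsilon^{4\beta+d-\gamma}&\mbox{otherwise.}\end{cases}
$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemLowTest}.} Fix $\theta$ and the two point configurations. Since $\int H=0$, the exponential factor in Lemma~\ref{LemLik} is bounded and depends neither on the signs nor on the prior. The indicator, averaged over the signs, factorizes over the small cubes and the complement of $I_0$.

Call a point $z=(u,v)$ with $u\in I_0$ critical if $|v-\ell_\theta(u)|\leq a$. If one of the two processes has no critical point above the $j$-th cube, its indicator there does not depend on $\sigma_j$. By the symmetry of $\sigma_j$, the $j$-th factor is then the same under both priors. Averaging over $\theta$, we obtain
$$
|p_0-p_1|\leq C\sum_{z,z'}w(z,z'),
$$
where $z$ and $z'$ run over the first and the second process, and
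$$
w(z,z')=\mathbf 1\{|u-u'|\leq\sqrt d\,\varepsilon\}\;P_\theta(z\mbox{ and }z'\mbox{ are critical}).
$$
Under $P_*$ the processes are independent, with intensity at most $1$. Hence
\begin{equation}\label{three}
\E_*(p_0-p_1)^2\leq C\Big[\Big(\iint w\Big)^2+2\int\Big(\int w\,dz'\Big)^2dz+\iint w^2\Big].
\end{equation}
The support of $w$ is bounded and $\int w\,dv'\leq Ca^2$. The first two terms are thus $O(a^4\varepsilon^{2d})$, which is within the stated bounds.

If both points are critical, then $\theta'\cdot(u-u')$ lies in a given interval of length $4a$. Given $\theta'$, the coordinate $\theta_0$ lies in an interval of length $2a$. Therefore $w\leq Ca\min(1,a/|u-u'|)$. Since also $\iint w\,dv\,dv'\leq4a^2$,
$$
\iint w^2\leq Ca^3\int_{|r|\leq\sqrt d\,\varepsilon}\min(1,a/|r|)\,dr.
$$
For $\beta\leq1$ we bound the integral by $C\varepsilon^d$. For $\beta>1$ it is at most $Ca\varepsilon^{d-1}$ if $d\geq2$, and at most $Ca\log(1/a)$ if $d=1$. \CQFD

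The next lemma uses priors with matching moments, an idea of \cite{LNS}. In the present model the likelihood is discontinuous in the parameter. The common component $\varphi_\theta$ supplies the smoothness which the method needs.

\begin{lemma}\label{LemLowDist}
Let $q=d+1$ and $0<a\leq1/q$. For $i=0,1$, let $t$ take the values $a(j-q)$, where $0\leq j\leq2q$ and $j\equiv i$ modulo $2$, with probabilities $2^{1-2q}\binom{2q}j$. Let $\pi_i$ be the law of $(\varphi_\theta+t\chi,\varphi_\theta-t\chi)$. Then the means of $\|F-G\|_1$ under $\pi_0$ and $\pi_1$ differ by $ca$, with $c>0$, and
$$\E_*(p_0-p_1)^2\leq Ca^{d+3}.$$
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemLowDist}.} Write $\Delta^r$ for the central difference of even order $r$ and step $a$, evaluated at $0$. We have $\|F-G\|_1=2|t|\,\|\chi\|_1$, and the two means of $|t|$ differ by $2^{1-2q}\Delta^{2q}|\cdot|$. On $a{\mathbb Z}$, the second difference of $|\cdot|$ equals $2a$ at the origin and $0$ elsewhere. Hence $\Delta^{2q}|\cdot|=\pm2a\binom{2q-2}{q-1}$, which proves the first claim.

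\medskip\noindent 1. \emph{Reduction to a finite difference.} Put
$$
M(\zeta,t)=\tfrac12\|\varphi_\zeta+t\chi\|_1+\tfrac12\|\varphi_\zeta-t\chi\|_1.
$$
We use Lemma~\ref{LemLik} and the identity $\max(x,y)=(x+y+|x-y|)/2$. The likelihoods with parameters $(\theta,t)$ and $(\tilde\theta,\tilde t)$ have inner product
$$
\exp\Big\{2\int F_*-\int\varphi_\theta-\int\varphi_{\tilde\theta}-M(\theta-\tilde\theta,t-\tilde t)\Big\}.
$$
Integrating over all the parameters gives, with $r=4q>d+3$,
\begin{equation}\label{Phi}
\E_*(p_0-p_1)^2=2^{2-r}\Delta^r\Phi,\qquad\Phi(t)=\int_{\R^{d+1}}\varrho(\zeta)\,e^{-M(\zeta,t)}\,d\zeta.
\end{equation}
Here $\varrho$ is a fixed $C^\infty$ function supported in $\{|\zeta|\leq2\}$. Write $e^{-M}=1-M+\mathcal R(M)$.

\medskip\noindent 2. \emph{The linear term.} Only $u\in I_0$ contributes to the dependence of $M$ on $t$. For such $u$, a translation of $\zeta_0$ gives
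$$
\int\varrho(\zeta)\,|\ell_\zeta(u)\pm t\chi(u)|\,d\zeta=\int\varrho(\zeta_0\mp t\chi(u),\zeta')\,|\ell_\zeta(u)|\,d\zeta.
$$
Thus $\int\varrho\,(1-M)\,d\zeta$ is a $C^\infty$ function of $t$. It contributes $O(a^r)$ to (\ref{Phi}).

\medskip\noindent 3. \emph{Derivatives of $M$.} We claim that
\begin{equation}\label{derM}
|\partial_t^jM(\zeta,t)|\leq C|\zeta|^{1-j}\qquad\mbox{for }|t|\leq c|\zeta|,\ j=\overline{0,r}.
\end{equation}
By homogeneity we may take $|\zeta|=1$. If $|\zeta'|$ is below a small constant, then $|\ell_\zeta|\geq1/2$ on $I_0$, and $\|\varphi_\zeta+t\chi\|_1$ is affine in $t$ for $|t|<1/2$.

Otherwise some slope coordinate, say $\zeta_1$, is bounded away from zero. For small $t$, the function $u_1\mapsto\ell_\zeta(u)+t\chi(u)$ is then monotone on $\R$, with slope at least $|\zeta_1|/2$ in modulus. By the implicit function theorem, its zero $z(t,u_2,\dots,u_d)$ has uniformly bounded $t$-derivatives of orders $1$ to $r$. The claim follows from
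$$
\partial_t\|\varphi_\zeta+t\chi\|_1=\pm\int\Big(\int_z^\infty\chi\,du_1-\int_{-\infty}^z\chi\,du_1\Big)du_2\cdots du_d.
$$

\noindent 4. \emph{The remainder.} For $M\geq0$ we have $|\mathcal R(M)|\leq M^2$, $|\mathcal R'(M)|\leq M$, and $|\mathcal R^{(j)}(M)|\leq1$ for $j\geq2$. By (\ref{derM}) and the chain rule, $|\partial_t^r\mathcal R(M)|\leq C|\zeta|^{2-r}$ when $|t|\leq c|\zeta|$ and $|\zeta|\leq2$. Hence $|\Delta^r\mathcal R(M(\zeta,\cdot))|\leq Ca^r|\zeta|^{2-r}$ for $|\zeta|\geq C'a$. For $|\zeta|<C'a$ this difference is at most $Ca^2$, because $M\leq C(|\zeta|+|t|)$. Since $r>d+3$, integration over $\zeta\in\R^{d+1}$ gives $O(a^{d+3})$. \CQFD

\begin{lemma}\label{LemLowShift}
Let $d=1$, let $\kappa$ be small enough, and let $\beta\geq1$ or $\beta<2/3$. There are a prior on $\Sigma_\kappa$ and $s\geq cN^{-\mu(\beta)}$ such that the mixture laws for $\tau=0$ and $\tau=s$ are at total variation distance at most $1/2$.
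\end{lemma}

\noindent\textbf{Proof of Lemma \ref{LemLowShift}.} We use Lemma~\ref{LemPois}(ii) with $n=2N/f_{\min}$.

\medskip\noindent 1. \emph{The prior.} Let $f_0(x)=(f_{\min}+f_{\max})/2+4\kappa\cos2\pi x$. Fix a $C^\infty$ function $\psi_0:\R\to[0,1]$, equal to $1$ on $[-3/4,3/4]$ and supported in $(-7/8,7/8)$. Let $\delta\in(0,1)$ be a small constant, on which the other constants do not depend.

If $\beta\geq1$, take $\ell=h$, $a=c_0h^\beta$, $s=\delta h^{\beta+1/2}$, $P=1$ and $\phi_1\equiv1$, and let $J_1$ be the whole circle. If $\beta<2/3$, take even integers $1/\ell$, $P$ and $1/s$ with
$$
\ell\asymp N^{-\frac{3\beta}{3\beta+2}},\qquad P\asymp N^{\frac{2-3\beta}{3\beta+2}},\qquad s\asymp\delta N^{-\frac{3\beta+1}{3\beta+2}}.
$$
Put $w=s/P$ and $a=c_0w^\beta\asymp\delta^\beta\ell$. For $j=\overline{1,P}$, define
$$
\phi_j(x)=\sum_{r\in{\mathbb Z}}\psi_0\Big(\frac{x-rs}w-j\Big),\qquad J_j=\left[(j-\tfrac12)w,(j+\tfrac12)w\right)+s{\mathbb Z}.
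$$
These rough factors have period $s$, so the shift leaves them unchanged.

In both cases let $\psi_{ij}(x)=\psi_0(x/\ell-i)\phi_j(x)$ on the circle, for $i=\overline{1,1/\ell}$, and
$$
f=f_0+a\sum_{i,j}A_{ij}\psi_{ij},
$$
where the $A_{ij}$ are independent with density $2(1-A)$ on $[0,1]$. At most four terms are nonzero at any point. For small $c_0$ and $\kappa$ we have $f\in\Sigma_\kappa$. Indeed, the bumps have height $c_0h^\beta$ and scale $h$ in the first case. In the second case their sum is bounded by $4a$ and has Lipschitz constant at most $Ca/w$.

Let $\Delta(x)=f(x-s)-f(x)$. In both cases $s\leq\min(a,\ell/8)$ and
\begin{equation}\label{shiftconds}
\|\Delta\|_\infty\leq Cs\Big(1+\frac a\ell\Big)\leq Cs,\qquad\frac{na\ell}P\leq C,\qquad\frac P\ell\Big(\frac sa\Big)^2\leq C\delta^{2/3}.
\end{equation}

\noindent 2. \emph{Reduction to independent cells.} The sets $E_{ij}=[(i-\frac12)\ell,(i+\frac12)\ell)\cap J_j$ partition the circle. Divide the indices into at most four classes according to the parities of $i$ and $j$. We pass from $g=f$ to $g=f+\Delta$ in at most four steps, adding $\Delta$ on the sets $E_{ij}$ of one class at each step. The intermediate frontiers need not belong to $\Sigma$.

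Consider one step, and condition on the coefficients of the other classes. Within the current class, the cells $\mathcal C_{ij}=\{|x-i\ell|<\ell,\ \phi_j(x)>0\}$ are disjoint and have measure at most $C\ell/P$. Both $\psi_{ij}$ and $\psi_{ij}(\cdot-s)$ vanish outside $\mathcal C_{ij}$ and equal $1$ on $E_{ij}$. Hence $\Delta_0=\Delta\mathbf 1_{E_{ij}}$ does not depend on the coefficients of the current class.

The observations are independent across these cells, and their law outside the cells is the same before and after the step. On $\mathcal C_{ij}$, the pair of frontiers before the step ($e=0$) and after it ($e=1$) is
$$
(f_1+aA\psi_{ij},\ \ f_2+aA\tilde\psi+e\Delta_0),\qquad A=A_{ij}.
$$
Here $f_1,f_2$ are fixed, $0\leq\tilde\psi\leq1$, and $\tilde\psi=1$ on $E_{ij}$.

\medskip\noindent 3. \emph{One cell.} Apply Lemma~\ref{LemLik} with the reference pair $(f_1+a\psi_{ij},f_2+a\tilde\psi+|\Delta_0|)$. The two mixture densities are
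$$
p_e=\exp(b_e)\,\Pi(A_e^*),\qquad\Pi(A)=\int_A^12(1-t)\exp\{\lambda(1-t)\}\,dt.
$$
Here $A_e^*$ is the least $A\in[0,1]$ for which the frontiers cover all the points, or $1$ if there is none. By (\ref{shiftconds}), $\lambda=na\int(\psi_{ij}+\tilde\psi)\leq C$ and $0\leq b_e\leq2n\int|\Delta_0|\leq Cs/a$.

Since $\tilde\psi=1$ wherever $\Delta_0\neq0$, we have $|A_1^*-A_0^*|\leq\|\Delta_0\|_\infty/a\leq Cs/a$. Also $\Pi(A)\geq(1-A)^2$ and $|\Pi'(A)|\leq C(1-A)$, so $\sqrt\Pi$ has a bounded Lipschitz constant. It follows that $|\sqrt{p_1}-\sqrt{p_0}|\leq Cs/a$.

There are at most $P/\ell$ cells. By (\ref{shiftconds}), each step has total variation at most $C\delta^{1/3}$. A small $\delta$ proves the lemma. \CQFD

\subsection{Proof of the main results}\label{subTh}

\noindent\textbf{Proof of Theorem \ref{ThTest}.} For $\beta>1$ the upper bound is Lemma~\ref{LemTest}. For $\beta\leq1$ it follows from Lemma~\ref{LemDist} and Chebyshev's inequality, since $a_N=b_N$.

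For the lower bound, apply Lemma~\ref{LemLowTest} with $a=(1+o(1))\delta a_N$, where $\delta$ is a small constant. By (\ref{ab}), the bound (\ref{TV}) is at most $C\delta^{3/2}+o(1)$, which is below $\alpha$ for small $\delta$. Under the first prior, $f=g$. Under the second, with probability tending to one, at least $T/4$ cells are drawn from $\pi_1$. Each of them has $\|F_Q-G_Q\|_1=2^{1-d}a\|\chi\|_1$, so that $\|f-g\|_1\geq c\delta\rho_N$. The sum of the two errors of any test is therefore at least $1-\alpha-o(1)$. \CQFD

\noindent\textbf{Proof of Theorem \ref{ThDist}.} The upper bound is Lemma~\ref{LemDist}. For $\beta\leq1$, an estimator whose risk is a small enough multiple of $r_N=\rho_N$ would give a test contradicting Theorem~\ref{ThTest}.

For $\beta>1$, apply Lemma~\ref{LemLowDist} with $a=\delta T^{-1/(d+3)}=\delta b_N$, where $\delta$ is so small that (\ref{TV}) is at most $1/2$. The variable $\|f-g\|_1=c_0h^\beta T^{-1}\sum_Q\|F_Q-G_Q\|_1$ has prior means which differ by $ch^\beta a$. Its prior standard deviations are $O(h^\beta a/\sqrt T)$. Given an estimator, decide between the priors by comparing it with the midpoint of the two means. This test errs with probability at least $1/4$ under one of the priors. Under that prior, the estimation error exceeds $ch^\beta a/4$ with probability at least $1/4-o(1)$. \CQFD

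\noindent\textbf{Proof of Corollary \ref{CorPer}.} Split the sample in halves and translate the second half by $e$. This gives independent samples under $f$ and $f(\cdot+e)$, to which the upper bound of Theorem~\ref{ThTest} applies. For the lower bound, recall that $1/h$ is even. In (\ref{prior}), for each cell $Q$ with $x_1<1/2$, place $F_Q$ in $Q$ and $G_Q$ in $Q+e$. Given the frontier, the Poisson processes above these two cells are independent. The proof of Theorem~\ref{ThTest} therefore applies with $T/2$ in place of $T$. \CQFD

\noindent\textbf{Proof of Theorem \ref{ThShift}.} Lemma~\ref{LemSmooth} gives the upper bound for $\beta\geq1$, and Lemma~\ref{LemRough} gives it for $\beta\leq2/3$. For $\beta\geq1$ and for $\beta<2/3$, Lemma~\ref{LemLowShift} shows that every estimator errs by at least $s/2$ with probability at least $1/4$ under one of the two mixtures.

Finally, by periodicity, the class $\Sigma_\kappa$ decreases as $\beta$ increases in $(0,1]$. For $2/3\leq\beta<1$, the upper bound thus follows from the case $\beta=2/3$, and the lower bound from the case $\beta=1$. Both have exponent $3/4$. \CQFD

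\begin{thebibliography}{99}

\bibitem{APS} Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. {\it J. Nonparametr. Stat.} {\bf 30}, 448--471.

\bibitem{Bir} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} {\bf 65}, 181--237.

\bibitem{BGIN} Bouchard, G., Girard, S., Iouditski, A. and Nazin, A. (2004). Nonparametric frontier estimation by linear programming. {\it Autom. Remote Control} {\bf 65}, 58--64.

\bibitem{CDVV} Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. {\it Proc. 25th ACM--SIAM Symposium on Discrete Algorithms}, 1193--1203.

\bibitem{GLM} Gamboa, F., Loubes, J.-M. and Maza, E. (2007). Semi-parametric estimation of shifts. {\it Electron. J. Stat.} {\bf 1}, 616--640.

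\bibitem{Gay} Gayraud, G. (1997). Estimation of functionals of density support. {\it Math. Methods Statist.} {\bf 6}, 26--46.

\bibitem{Geff} Geffroy, J. (1964). Sur un probl\`eme d'estimation g\'eom\'etrique. {\it Publ. Inst. Statist. Univ. Paris} {\bf 13}, 191--210.

\bibitem{GIN} Girard, S., Iouditski, A. and Nazin, A. (2005). $L_1$-optimal nonparametric frontier estimation via linear programming. {\it Autom. Remote Control} {\bf 66}, 2000--2018.

\bibitem{HPS} Hall, P., Park, B.U. and Stern, S.E. (1998). On polynomial estimators of frontiers and boundaries. {\it J. Multivariate Anal.} {\bf 66}, 71--98.

\bibitem{JMR} Jirak, M., Meister, A. and Rei\ss, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Ann. Statist.} {\bf 42}, 1970--2002.

\bibitem{KSW} Kneip, A., Simar, L. and Wilson, P.W. (2016). Testing hypotheses in nonparametric models of production. {\it J. Bus. Econom. Statist.} {\bf 34}, 435--456.

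\bibitem{KT} Korostelev, A.P. and Tsybakov, A.B. (1993). {\it Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics {\bf 82}, Springer.

\bibitem{LP} Last, G. and Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\it Probab. Theory Related Fields} {\bf 113}, 221--253.

\bibitem{NG} Nazin, A.V. and Girard, S. (2014). $L_1$-optimal linear programming estimator for periodic frontier functions with H\"older continuous derivative. arXiv:1409.6230.

\bibitem{RS} Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. {\it Bernoulli} {\bf 23}, 1022--1055.

\bibitem{RW} Rei\ss, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. {\it Bernoulli} {\bf 25}, 2597--2619.

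\bibitem{STM} Selk, L., Tillier, C. and Marigliano, O. (2020). Multivariate boundary regression models. arXiv:2004.09881.

\bibitem{Tsy} Tsybakov, A.B. (2009). {\it Introduction to Nonparametric Estimation}. Springer.

\bibitem{Val} Valiant, P. (2011). Testing symmetric properties of distributions. {\it SIAM J. Comput.} {\bf 40}, 1927--1968.

\end{thebibliography}

\end{document}
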